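# Provider Evaluation under Arbitrary Interference within Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standardized provider metrics are defined by moving patients between providers, yet their theory assumes that a patient's outcome does not depend on who else the provider treats. We ask which of them can be estimated when outcomes may depend in any way on the provider's entire patient list. Our first contribution is the minimax risk, up to universal constants, for every matrix of propensity scores and every independent reassignment rule. Direct standardization cannot be estimated. A rule is estimable only if it stays close to the observed assignment mechanism, which is the rule behind indirect standardization. For that rule, the rate is the square root of a Herfindahl index of the providers that treat similar patients. Our second contribution is a central limit theorem for sums of arbitrary functions of patient lists. It shows that the doubly robust estimator remains asymptotically normal, and that standard errors clustered by provider are valid once multiplied by $\sqrt2$. This multiplier cannot be lowered in general.

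**Keywords:** indirect standardization; interference; minimax estimation; provider profiling; volume–outcome relationship

## 1 Introduction

Provider profiling compares the outcomes of a provider's patients with a benchmark that accounts for case-mix. Susmann et al. (2024), building on Daignault and Saarela (2017), study two causal benchmarks. Direct standardization sends every patient to one provider. Indirect standardization gives each patient a new provider drawn from that patient's own propensity scores. They derive efficiency bounds and doubly robust estimators for both, treating patients as independent observations.

Patients of one provider, however, share staff, equipment and infections. Outcomes have long been known to vary with provider volume (Luft et al., 1979), and volume has been included in profiling models (George et al., 2017). Reassigning patients may therefore change the providers themselves. The indirect rule has a notable property here: it leaves the distribution of every provider's patient list unchanged. We ask whether this is enough for estimation and inference when nothing is assumed about how the list affects outcomes.

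Existing results on interference do not settle the question. Partial interference requires groups that are fixed in advance (Hudgens and Halloran, 2008), whereas here the treatment determines the groups. Sävje et al. (2021) require most pairs of units to be unaffected by any common treatment, which fails when all patients have access to the same providers. Dense interference has been handled through smoothness and graph limits (Li and Wager, 2022; Park and Wager, 2026). Kandiros et al. (2026) develop minimax theory for experiments on a given network, and Loomba and Eckles (2026) study changes of policy in Bernoulli designs. Closest to our setting are experiments that form groups at random. Li et al. (2019) and Basse et al. (2024) summarize peers by their attributes, and Fu, Samii and Wang justify clustering when groups are sampled sparsely from a large population. We allow arbitrary dependence on the list and arbitrary propensity scores, including zeros.

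We make two contributions. First, we find the minimax risk of every reassignment parameter. This singles out indirect standardization and shows that competition among providers can replace the assumption of no interference. The upper bound uses truncated importance weights, a standard device in off-policy evaluation (Wang et al., 2017).

Second, we prove a Berry–Esseen bound for sums of arbitrary functions of the patient lists. The classical theory of multinomial sums (Morris, 1975; Holst, 1979) treats functions of counts under identical propensity scores. Our result also covers sums of functions of independent bits in which each bit is read twice. Tail bounds for those sums are known (Finner, 1992; Gavinsky et al., 2015), but we know of no earlier central limit theorem at this level of generality.

Section 2 defines the model and estimands. Section 3 gives the efficiency theory, Section 4 treats estimation and confidence intervals, and Section 5 presents examples. All proofs are in the Supplemental Material.

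## 2 Causal Framework

There are $n$ patients and $m$ providers. Patient $i$ has covariates $W_i$, provider $A_i$ and outcome $Y_i\in[0,1]$. All probabilities are conditional on $W_1,\dots,W_n$.

**Notation.** Let $\pi_{ib}=P(A_i=b)$ and $\tilde\mu_i=\mathsf E[Y_i]$. Provider $b$ has patient list $S_b=\{i:A_i=b\}$, volume $n_b=|S_b|$ and expected volume $\nu_b=\sum_i\pi_{ib}$. Put $\pi_{\max}=\max_{i,b}\pi_{ib}$ and
$$\kappa=\min\{2,\ 1/(1-\pi_{\max})\}.$$
The letter $C$ denotes universal constants.

### 2.1 Causal Model

**Assumption 1 (Interference within providers).** There are arbitrary measurable functions $f_i$ with values in $[0,1]$, and exogenous variables $U_1,\dots,U_m$, such that
$$Y_i=f_i(b,S_b,U_b)\quad\text{when }A_i=b.$$

**Assumption 2 (Independent assignment and exchangeability).** The variables $A_1,\dots,A_n,U_1,\dots,U_m$ are mutually independent.

The functions $f_i$ may depend on everyone's covariates. The variable $U_b$ can hold a provider-wide shock together with a separate noise term for each patient. For bounded outcomes, the model of Susmann et al. (2024) is the case in which $f_i$ uses only $b$, $W_i$ and patient $i$'s own noise. Let $\mathcal M$ be the set of all models satisfying Assumptions 1 and 2 with a given matrix $\pi$.

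### 2.2 Causal Estimands

A reassignment rule is a matrix $q$ of probabilities. Draw $Z_1,\dots,Z_n$ independently of each other and of $(A,U)$, with $P(Z_i=b)=q_{ib}$. Let $Y_i^Z$ be the outcome of patient $i$ when everyone is reassigned according to $Z$. For weights $w_i\ge0$ that sum to one, define
$$\psi(q,w)=\sum_i w_i\,\mathsf E[Y_i^Z].$$

**Direct standardization** for provider $a$ takes $q_{ib}=\mathbb I[b=a]$ and $w_i=1/n$.

**Indirect standardization** for a provider with $\nu_a>0$ takes $q=\pi$ and $w_i=\pi_{ia}/\nu_a$. We write $\psi_2$ for this parameter. It equals $\mathsf E[Y^Z\mid A=a]$ for a randomly selected patient.

The provider's observed mean outcome $\bar Y_a$ needs no estimation. An interval for $\psi_2$ therefore gives intervals for the excess risk $\bar Y_a-\psi_2$ and the ratio $\bar Y_a/\psi_2$.

### 2.3 Causal Identification

When $q=\pi$, the pairs $(Z,U)$ and $(A,U)$ have the same law. Hence
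$$\psi_2=\frac1{\nu_a}\sum_i\pi_{ia}\tilde\mu_i,$$
which is the usual formula. The difficulty is statistical: we observe one list per provider, and the lists are dependent.

## 3 Efficiency Theory

Call $F=\sum_bF_b$ a *provider sum* if each $F_b$ is a function of $(S_b,U_b)$. The terms can be strongly dependent, but moving one patient changes at most two of them.

**Theorem 1 (Moment inequalities).** For square-integrable terms $F_b$:

1. $\operatorname{Var}F\le\kappa\sum_b\operatorname{Var}F_b$.
2. If every $F_b\ge0$, then $\mathsf E\prod_bF_b\le\prod_b(\mathsf EF_b^2)^{1/2}$.

Part 2 is an analogue of inequalities of Finner (1992) and Carlen et al. (2006), and we do not claim it as new.

In the rest of this section $\pi$ is known. Let $P_b$ and $Q_b$ be the laws of provider $b$'s list under $A$ and under $Z$. Put $\ell_b(S)=Q_b(S)/P_b(S)$, which is infinite if only the denominator vanishes and zero if $Q_b(S)=0$. Write $w(S)=\sum_{i\in S}w_i$, use the convention $0\cdot\infty=0$, and define
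$$\Lambda(t)=\sum_b\mathsf E_{Q_b}\Big[w(S)\min\Big\{1,\frac{\ell_b(S)w(S)}t\Big\}\Big].$$
This function is continuous and nonincreasing, with $\Lambda(0+)=1$. So there is a unique $r\in(0,1]$ with $\Lambda(r)=r$.

**Theorem 2 (Minimax risk of any reassignment parameter).** For all $n,m,\pi,q$ and $w$,
$$\frac r{16}\le\inf_{\hat\psi}\sup_{\mathcal M}\mathsf E|\hat\psi-\psi(q,w)|\le\sqrt3\,r.$$
Moreover, for any confidence interval there is a model in which, with probability greater than $0.3$, the interval either misses $\psi(q,w)$ or has length at least $r/4$.

For direct standardization $\Lambda\equiv1$ on $(0,1]$. Thus $r=1$, however good the overlap. The next result restricts all other rules.

**Corollary 1 (Estimable rules are close to the observed mechanism).** Let $K_b=\sum_iw_iq_{ib}$ be the share of the target population sent to provider $b$, and let $d_b=\frac12\sum_i(\sqrt{q_{ib}}-\sqrt{\pi_{ib}})^2$. Then
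$$r\ge\sum_b(K_b-e^{-d_b})_+.$$

In particular, the providers with $d_b\ge2\log m$ receive a total share of at most $r+1/m$. Changing the propensity scores by factors $1\pm\epsilon$ gives $d_b\approx\epsilon^2\nu_b/8$. Such changes can therefore be tolerated only up to order $\sqrt{\log m/\nu_b}$. Section 5.1 shows that this order is sharp.

For indirect standardization, $K_b=P(Z=b\mid A=a)$. Define
$$\hat H=\sum_bw(S_b)^2,\qquad H=\mathsf E\hat H=\sum_{i,j}w_iw_jP(A_i=A_j).$$
Thus $H$ is the probability that two patients drawn from the case-mix of provider $a$ are treated in the same place. Separating the terms $i=j$ gives
$$\sum_bK_b^2\le H\le\sum_bK_b^2+K_a/\nu_a.$$
The leading term is a Herfindahl index. Let $\delta=\max\{\max_iw_i,\max_bK_b\}$, so that $\delta\le\sqrt H$.

**Theorem 3 (Efficiency bound for the indirect parameter).** Let $\hat\psi^0=\sum_iw_iY_i$.

1. $\sqrt H/16\le r\le\sqrt H$.
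2. $\sup_{\mathcal M}\mathsf E(\hat\psi^0-\psi_2)^2\le\kappa H/4$. Along any sequence with $\delta=o(\sqrt H)$, every estimator has maximal mean squared error at least $(1-o(1))H/4$.
3. In every model, with probability at least $1-\alpha$,
$$|\hat\psi^0-\psi_2|\le\frac{5+\hat H/H}6\sqrt{H\log(2/\alpha)}.$$

If $\nu_a\ge1$, uniformly consistent estimation is thus possible exactly when the Herfindahl index tends to zero. If $\delta=o(\sqrt H)$ and $\pi_{\max}\to0$, the bound $H/4$ is asymptotically exact. Replacing $\alpha$ by $\alpha/m$ in part 3 gives finite-sample intervals for all providers at once.

## 4 Estimation

### 4.1 Asymptotic Normality

All pairs of terms in a provider sum may be dependent, so limit theorems for sparse dependency graphs do not apply. Nevertheless, a Lyapunov condition suffices whenever the variance of the sum is comparable to the sum of the variances.

**Theorem 4 (Berry–Esseen bound for provider sums).** Let $\sigma^2=\operatorname{Var}F>0$, $\Sigma=\sum_b\operatorname{Var}F_b$ and $L=\sum_b\mathsf E(F_b-\mathsf EF_b)^4<\infty$. Then
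$$\sup_x\big|P(F-\mathsf EF\le\sigma x)-\Phi(x)\big|\le C\Big(\frac{\Sigma\sqrt L}{\sigma^4}\Big)^{1/5}.$$

The constant does not depend on $n$, $m$ or $\pi$. For uniformly bounded terms with $\sigma^2\asymp m$, the bound is $O(m^{-1/10})$.

### 4.2 Doubly Robust Estimation

Now let $\pi$ be unknown. Let $\hat\pi_i,\hat\mu_i\in[0,1]$ be estimates of $\pi_{ia}$ and $\tilde\mu_i$ fitted on independent data, such as an earlier reporting period. We condition on those data. Solving the efficient influence function equation of Susmann et al. (2024) gives, when $n_a\ge1$,
$$\hat\psi_2=\frac1{n_a}\Big\{\sum_{i\in S_a}\hat\mu_i+\sum_bR_b\Big\},\qquad R_b=\sum_{i\in S_b}\hat\pi_i(Y_i-\hat\mu_i).$$
Define the product remainder, a clustered variance estimate, and its population version:
$$B=\sum_i(\hat\pi_i-\pi_{ia})(\tilde\mu_i-\hat\mu_i),$$
$$\hat s^2=\sum_bR_b^2+\sum_{i\in S_a}(\hat\mu_i-\hat\psi_2)^2,\qquad s^2=\sum_b\mathsf ER_b^2+\sum_i\pi_{ia}(\hat\mu_i-\psi_2)^2.$$
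Let $H(\hat\pi)=\nu_a^{-2}\sum_{i,j}\hat\pi_i\hat\pi_jP(A_i=A_j)$, which equals $H$ when the propensity scores are correct.

**Theorem 5 (Double robustness and confidence intervals).**

1. On $\{n_a\ge1\}$ we have $n_a(\hat\psi_2-\psi_2)=B+\xi$, where $\mathsf E\xi=0$ and
$$\operatorname{sd}(\xi)\le\nu_a\sqrt{2H(\hat\pi)}+\sqrt{\nu_a}.$$
2. Suppose that $\nu_a\to\infty$, $s\to\infty$, $\sum_b\mathsf ER_b^4=o(s^4)$ and $B=o(s)$. Then $\hat s/s\to1$ in probability, and
$$\hat\psi_2\pm z_{1-\alpha/2}\sqrt\kappa\;\hat s/n_a$$
has asymptotic coverage at least $1-\alpha$. If also $\liminf\operatorname{sd}(\xi)/s>0$, then $\xi/\operatorname{sd}(\xi)\rightsquigarrow N(0,1)$.

The remainder $B$ vanishes if either nuisance is correct. In that case $\hat\psi_2$ is consistent whenever $H(\hat\pi)\to0$ and $\nu_a\to\infty$. The fourth-moment condition says that no provider dominates the residuals. Since $\kappa\le2$, the multiplier $\sqrt2$ can be used without knowing $\pi$.

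## 5 Examples

### 5.1 Equal Assignment Probabilities

Let $\pi_{ib}=1/m$ and $w_i=1/n$. Then $H=1/m+(1-1/m)/n$. With correct propensity scores, the Wald interval that treats patients as independent has length $O_P(\sqrt{m/n})$. By Theorems 2 and 3, its worst-case coverage is asymptotically at most $0.7$ when $m=o(\sqrt n)$.

This design also locates the boundary in Corollary 1.

**Corollary 2 (A sharp threshold).** Let $q_{ib}=(1\pm\epsilon)/m$, with equally many plus and minus signs in every row and column. Suppose that $m\to\infty$, $n/(m\log m)\to\infty$ and
$$\frac{n\epsilon^2}{2m\log m}\to\gamma\in(0,\infty).$$
Then $r\to0$ if $\gamma<1$, and $r\to1$ if $\gamma>1$.

The threshold is where the Kullback–Leibler divergence between the two laws of a list reaches $\log m$. This matches the sample size rule for importance sampling of Chatterjee and Diaconis (2018), with providers in the role of samples.

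### 5.2 Paired Competitors

Give provider $a$ a set of $2k$ competitors, arranged in pairs. Each competitor has $k$ local patients, who choose $a$ with probability $1/k$ and the competitor otherwise. Each pair also has one extra patient, who chooses between its two members by a fair coin. Both members see the coin through their own lists. Let all their outcomes equal the coin, and let all outcomes at $a$ equal $1/2$.

Take $\hat\pi_i=\pi_{ia}$ and $\hat\mu_i=1/2=\psi_2$. Then $B=R_a=0$ and $\nu_a=2k$. For each competitor, $|R_b|\le1/2$ and $|R_b|\to1/2$ in $L^2$. The two terms of a pair have the same random sign, and different pairs are independent. Hence $s^2\sim k/2$ and $\operatorname{Var}\xi\sim k$, so Theorem 5 gives
$$n_a(\hat\psi_2-\psi_2)/\hat s\rightsquigarrow N(0,2).$$
Every multiplier below $\sqrt2$ therefore undercovers. With multiplier one, a nominal 95% interval has limiting coverage of about 83%.

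## 6 Discussion

Susmann et al. (2024) show that reassignment by the observed propensity scores avoids the positivity assumption. We have shown that the same choice also withstands arbitrary interference within providers, and that only nearby rules do so.

The price is that precision depends on the number of effective competitors, $1/H$. Their dialysis analysis has 84 facilities and 30,297 observations. There $\sqrt H\ge84^{-1/2}\approx0.11$ for every facility, while $\nu_a^{-1/2}\approx0.05$ for a facility of average size. These are worst-case orders of magnitude. We have not reanalyzed the data or run simulations.

Our results have limits. Assignments must be independent, which excludes hard capacity constraints. The nuisances must be fitted on separate data, because splitting patients into folds does not separate their outcomes. Theorem 5 therefore does not cover a targeting step on the current sample. The clustered interval is conservative when providers differ persistently in quality. Finally, we do not claim that the exponent in Theorem 4 is optimal.

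## References

Basse, G., Ding, P., Feller, A. and Toulis, P. (2024). Randomization tests for peer effects in group formation experiments. *Econometrica* 92.

Carlen, E., Lieb, E. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Daignault, K. and Saarela, O. (2017). Doubly robust estimator for indirectly standardized mortality ratios. *Epidemiol. Methods* 6.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.

Fu, J., Samii, C. and Wang, Y. Inference for group interaction experiments. Working paper.

Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Struct. Algorithms* 47.

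George, E. et al. (2017). Mortality rate estimation and standardization for public reporting: Medicare's Hospital Compare. *JASA* 112.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Heyde, C. and Brown, B. (1970). On the departure from normality of a certain class of martingales. *Ann. Math. Statist.* 41.

Holst, L. (1979). Two conditional limit theorems with applications. *Ann. Statist.* 7.

Hudgens, M. and Halloran, M. (2008). Toward causal inference with interference. *JASA* 103.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Li, S. and Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Ann. Statist.* 50.

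Li, X., Ding, P., Lin, Q., Yang, D. and Liu, J. (2019). Randomization inference for peer effects. *JASA* 114.

Loomba, S. and Eckles, D. (2026). Off-policy causal estimation in networks. arXiv:2609.02756.

Luft, H., Bunker, J. and Enthoven, A. (1979). Should operations be regionalized? *N. Engl. J. Med.* 301.

Morris, C. (1975). Central limit theorems for multinomial sums. *Ann. Statist.* 3.

Park, B. and Wager, S. (2026). Treatment effect estimation under convergent network interference. arXiv:2603.25032.

Sävje, F., Aronow, P. and Hudgens, M. (2021). Average treatment effects in the presence of unknown interference. *Ann. Statist.* 49.

Susmann, H., Li, Y., McAdams-DeMarco, M., Díaz, I. and Wu, W. (2024). Doubly robust nonparametric efficient estimation for provider evaluation. arXiv:2410.19073.

Wang, Y.-X., Agarwal, A. and Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.

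# Supplemental Material

## A Proof of Theorem 1

**A martingale representation.** Put $X_{ib}=\mathbb I[A_i=b]$ and $v_{ib}=\pi_{ib}(1-\pi_{ib})$. Reveal $A_1,\dots,A_n$ and then $U_1,\dots,U_m$. Let $\Delta_j^b$ be the increments of the Doob martingale of $F_b$, and let $\Delta_j=\sum_b\Delta_j^b$.

By independence, $\mathsf E[F_b\mid A_1,\dots,A_i]$ depends only on $X_{1b},\dots,X_{ib}$. Hence, for $i\le n$,
$$\Delta_i^b=g_{ib}(X_{ib}-\pi_{ib}),$$
where $g_{ib}$ is a function of $S_b\cap\{1,\dots,i-1\}$. We take $g_{ib}=0$ if $v_{ib}=0$. The only other nonzero increment is $\Delta_{n+b}^b=F_b-\mathsf E[F_b\mid S_b]$.

The predictable quadratic variation of the martingale of $F_b$ is therefore
$$V_b=\sum_iv_{ib}g_{ib}^2+\operatorname{Var}(F_b\mid S_b),$$
which is a function of $S_b$ with mean $\operatorname{Var}F_b$. The predictable quadratic variation for $F$ is
$$V=\sum_bV_b-2\sum_{b<c}h_{bc},\qquad h_{bc}=\sum_i\pi_{ib}\pi_{ic}g_{ib}g_{ic}.\tag{A.1}$$

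**Part 1.** For $i\le n$ we have $\Delta_i=g_{iA_i}-\sum_b\pi_{ib}g_{ib}$. Its conditional variance is
$$\sum_{b<c}\pi_{ib}\pi_{ic}(g_{ib}-g_{ic})^2\le2\sum_bv_{ib}g_{ib}^2.$$
The same variance is at most $\sum_b\pi_{ib}g_{ib}^2\le(1-\pi_{\max})^{-1}\sum_bv_{ib}g_{ib}^2$ when $\pi_{\max}<1$. Thus $V\le\kappa\sum_bV_b$, and we take expectations.

**Part 2.** For a probability vector $p$ and numbers $x_b,y_b\ge0$, we claim that
$$\sum_bp_bx_b\prod_{c\ne b}y_c\le\prod_b\{p_bx_b^2+(1-p_b)y_b^2\}^{1/2}.\tag{A.2}$$
By continuity and homogeneity, assume that every $y_b=1$. Put
$$\theta=\sum_{x_b\ge1}p_b,\qquad u=\sum_{x_b\ge1}p_bx_b^2,\qquad u'=\sum_{x_b<1}p_bx_b^2.$$
The inequality $\prod(1+t_b)\ge1+\sum t_b$ holds for numbers $t_b\ge-1$ of a common sign. Apply it to each of the two groups with $t_b=p_b(x_b^2-1)$. The square of the right side of (A.2) is then at least
$$(u+1-\theta)(\theta+u')\ge\big\{\sqrt{u\theta}+\sqrt{(1-\theta)u'}\big\}^2\ge\Big(\sum_bp_bx_b\Big)^2,$$
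by two uses of Cauchy–Schwarz. This proves (A.2).

Now integrate out the $U_b$. By independence and Jensen's inequality, this bounds $\prod_bF_b$ in mean by $\prod_b\mathsf E[F_b^2\mid S_b]^{1/2}$. Then integrate out $A_n,\dots,A_1$ in turn using (A.2). After each step, factor $b$ is the square root of the conditional mean of $F_b^2$ given the remaining indicators $X_{ib}$. The last step gives the claim. ∎

## B Proofs for Sections 3 and 5

### B.1 Proof of Theorem 2

Let $T_b(S)=\sum_{i\in S}w_if_i(b,S,U_b)$, which lies in $[0,w(S)]$. Then $\psi(q,w)=\sum_b\sum_SQ_b(S)\,\mathsf ET_b(S)$.

**Upper bound.** The values $T_b(S_b)$ are observed. Take
$$\hat\psi=\sum_b\ell_b(S_b)\,\mathbb I[\ell_b(S_b)w(S_b)\le r]\,T_b(S_b).$$
Its absolute bias is at most $\sum_b\mathsf E_{Q_b}[w\,\mathbb I[\ell_bw>r]]\le\Lambda(r)=r$. By Theorem 1, its variance is at most
$$2\sum_b\mathsf E_{P_b}\big[\ell_b^2w^2\,\mathbb I[\ell_bw\le r]\big]\le2r\Lambda(r)=2r^2.$$
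So its mean squared error is at most $3r^2$.

**Lower bound.** Put $\eta_b(S)=\min\{1,\ell_b(S)w(S)/r\}$. Then
$$\sum_b\mathsf E_{Q_b}[w\eta_b]=r,\qquad\sum_b\mathsf E_{P_b}[\eta_b^2]\le r^{-1}\sum_b\mathsf E_{Q_b}[w\eta_b]=1.$$
Let the $U_b$ be uniform on $[0,1]$, and consider the two models
$$f_i(b,S,U_b)=\mathbb I[U_b\le\tfrac12\pm\tfrac18\eta_b(S)].$$
Their parameters differ by $r/4$. Given $A$, the data consist of one independent Bernoulli variable for each nonempty list.

Bounding each Kullback–Leibler divergence by the chi-square divergence shows that the total divergence is at most $\frac4{15}\sum_b\mathsf E_{P_b}\eta_b^2\le\frac4{15}$. By Pinsker's inequality, the total variation distance is less than $0.37$. The two risks of any estimator therefore sum to at least $0.63\,r/4$, which gives the lower bound.

An interval shorter than $r/4$ cannot contain both parameters. So the probabilities of being that short and covering, one under each model, sum to less than $1.37$. One of them is less than $0.7$. ∎

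**Remark.** For $q=\pi$, the lower bound does not rely on provider-wide shocks. Replace $U_b$ by independent uniform variables $U_{b,S}$, one for each list, and regard these as a prior on deterministic outcome functions. The law of the data is unchanged. The parameter has prior standard deviation at most $\sqrt{\rho H}/2$, where $\rho$ is the largest probability of a list with $w(S)>0$. The bound $r/16$, less this amount, therefore holds with no exogenous noise.

### B.2 Proof of Corollary 1

The Hellinger affinity of two Bernoulli laws with means $x$ and $y$ is at most $1-\frac12(\sqrt x-\sqrt y)^2$. Hence $\sum_S\sqrt{P_b(S)Q_b(S)}\le e^{-d_b}$. Since $r\le1$ and $w(S)\le1$,
$$\mathsf E_{Q_b}\big[w\,\mathbb I[\ell_bw<r]\big]\le\mathsf E_{Q_b}\big[\ell_b^{-1/2}\big]\le e^{-d_b}.$$
As $\mathsf E_{Q_b}w=K_b$, term $b$ of $\Lambda(r)$ is at least $(K_b-e^{-d_b})_+$. ∎

### B.3 Proof of Theorem 3

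Write $G_b=w(S_b)$. Then $\mathsf EG_b=K_b$ and $\sum_iw_i^2\pi_{ib}\le\mathsf EG_b^2$. Conditioning on $X_{ib}=1$ gives
$$\mathsf EG_b^3\le\sum_iw_i\pi_{ib}\,(w_i^2+2w_iK_b+\mathsf EG_b^2)\le4\delta\,\mathsf EG_b^2.\tag{B.1}$$

**Part 1.** Since $\ell_b=1$ on the support, $r^2=\sum_b\mathsf E[G_b\min(r,G_b)]\le H$. For $\lambda\ge1$ and $x\ge0$,
$$x^2\le\lambda x\min(r,x)+x^3/(\lambda r).$$
By (B.1), $H\le\lambda r^2+4H^{3/2}/(\lambda r)$. Taking $\lambda=8\sqrt H/r$ gives $r\ge\sqrt H/16$.

**Part 2.** The estimator is unbiased, and $\hat\psi^0-\frac12=\sum_bF_b$ with $F_b=\sum_{i\in S_b}w_i(Y_i-\frac12)$. Since $|F_b|\le G_b/2$, Theorem 1 gives the upper bound.

For the lower bound, fix $M>0$ and $0<\epsilon<1/(2M)$. Put $\eta(S)=w(S)\,\mathbb I[w(S)\le\epsilon\sqrt H]$ and $H'=\sum_b\mathsf E\eta(S_b)^2$. By (B.1),
$$0\le H-H'\le4\delta\sqrt H/\epsilon=o(H).$$
For $|\vartheta|\le M/\sqrt H$, let $f_i(b,S,U_b)=\mathbb I[U_b\le\frac12+\vartheta\eta(S)]$ with uniform $U_b$. Then $\psi_2=\frac12+\vartheta H'$, and the Fisher information is at most $4H'/(1-4M^2\epsilon^2)$.

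The squared-cosine prior on this range has information at most $10H/M^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by
$$\frac{H'^2}{4H'/(1-4M^2\epsilon^2)+10H/M^2}.$$
Divide by $H$ and pass to the limit along the sequence. Then let $\epsilon\to0$ and $M\to\infty$.

**Part 3.** We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of Delyon (2009). It holds because the difference of logarithms vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. With $F_b$ as above and any real $\lambda$, Theorem 1 gives
$$\mathsf E\exp\sum_b\Big(\lambda F_b-\frac{\lambda^2F_b^2}3\Big)\le\prod_b\Big\{\mathsf Ee^{2\lambda F_b-(2\lambda F_b)^2/6}\Big\}^{1/2}\le\exp\sum_b\Big(\lambda\mathsf EF_b+\frac{2\lambda^2}3\mathsf EF_b^2\Big).$$
Put $u=\log(2/\alpha)$. For $\lambda>0$, Markov's inequality applied at $\pm\lambda$ shows that, with probability at least $1-\alpha$,
$$|\hat\psi^0-\psi_2|\le u/\lambda+\lambda(\hat H+2H)/12.$$
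Take $\lambda=2\sqrt{u/H}$. ∎

### B.4 Proof of Corollary 2

The assumptions imply $\epsilon\to0$. Under $Q_b$, the variable $\log\ell_b$ is a sum of independent terms. Its mean is $(1+o(1))n\epsilon^2/(2m)$, and its variance is $O(n\epsilon^2/m)=O(\log m)$. Hence $\log\ell_b/\log m\to\gamma$ in probability.

Also, $mw(S)$ has mean one and variance at most $m/n\to0$. By symmetry,
$$\Lambda(t)=\mathsf E_{Q_1}[mw\min\{1,\ell_1w/t\}].$$
For each fixed $t>0$, this tends to zero if $\gamma<1$ and to one if $\gamma>1$. In the first case, $r\le t$ eventually. In the second, $r\ge\Lambda(1)\to1$. ∎

## C Proof of Theorem 4

The main task is to show that the quadratic variation (A.1) concentrates. Its cross terms each depend on two lists. We control them with a version of the Hoeffding decomposition indexed by graphs on the providers.

**Lemma 1.** For $b\ne c$, let $h_{bc}=h_{cb}$ be any function of $(S_b,S_c)$, and put $h_{b\cdot}=\sum_{c\ne b}h_{bc}$. Then
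$$\operatorname{Var}\Big(\sum_{b<c}h_{bc}\Big)\le7\Big(\sum_b\operatorname{Var}h_{b\cdot}+\sum_{b<c}\operatorname{Var}h_{bc}\Big).$$

*Proof.* For patient $i$, map a function $g$ on $\{1,\dots,m\}$ to the vector with coordinates
$$\hat g(\varnothing)=\sum_b\pi_{ib}g(b),\qquad\hat g(\{b,c\})=\sqrt{\pi_{ib}\pi_{ic}}\,\{g(b)-g(c)\}\quad(b<c).$$
The squared length of this vector is $\mathsf Eg(A_i)^2$. The tensor product of these maps is therefore a linear isometry $h\mapsto\hat h$ on functions of $(A_1,\dots,A_n)$.

The coordinates of $\hat h$ are indexed by $e=(e_1,\dots,e_n)$, where each $e_i$ is either empty or an edge between two providers. The all-empty coordinate is $\mathsf Eh$. So $\operatorname{Var}h=\sum_e\hat h(e)^2$, where the sum runs over those $e$ that contain an edge.

If some edge $e_i$ is disjoint from $\{b,c\}$, moving patient $i$ between its endpoints does not change $h_{bc}$. Hence $\hat h_{bc}(e)=0$ unless $\{b,c\}$ meets every edge of $e$.

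Fix an $e$ that contains an edge, and let $D$ be the set of providers lying on all its edges. Then $|D|\le2$. The pairs $\{b,c\}$ that meet $D$ contribute $\sum_{b\in D}\hat h_{b\cdot}(e)$ to $\sum_{b<c}\hat h_{bc}(e)$. If $|D|=2$, we must subtract one copy of the term for the pair $D$ itself.

At most four pairs disjoint from $D$ meet every edge. To see this, fix one edge. Such a pair contains one of its two endpoints, say $x$. Since $x\notin D$, some edge misses $x$. The other member of the pair must be one of the two endpoints of that edge.

Thus $\sum_{b<c}\hat h_{bc}(e)$ is a signed sum of at most seven distinct terms of the form $\hat h_{b\cdot}(e)$ or $\hat h_{bc}(e)$. Apply Cauchy–Schwarz and sum over $e$. ∎

We use two published results for a martingale with increments $\Delta_j$, sum $F$ and predictable quadratic variation $V$.

- Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) gives
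$$\mathsf EV^2+\sum_j\mathsf E\Delta_j^4\le C\,\mathsf EF^4.$$
- The theorem of Heyde and Brown (1970) gives, with $\sigma^2=\mathsf EV$,
$$\sup_x|P(F\le\sigma x)-\Phi(x)|\le C\Big\{\sigma^{-4}\Big(\sum_j\mathsf E\Delta_j^4+\operatorname{Var}V\Big)\Big\}^{1/5}.\tag{C.1}$$

Center each $F_b$ and use the notation of Section A. Applying Rosenthal's inequality to each provider gives
$$\sum_b\mathsf EV_b^2+\sum_{b,j}\mathsf E(\Delta_j^b)^4\le CL.\tag{C.2}$$

**Increments.** For $i\le n$, compare $A_i$ with an independent copy. By Jensen's inequality, the conditional fourth moment of $\Delta_i$ is at most
$$\sum_{b\ne c}\pi_{ib}\pi_{ic}(g_{ib}-g_{ic})^4\le16\sum_bv_{ib}g_{ib}^4.$$
The conditional fourth moment of $\Delta_i^b$ is $v_{ib}(1-3v_{ib})g_{ib}^4\ge v_{ib}g_{ib}^4/4$. Also $\Delta_{n+b}=\Delta^b_{n+b}$. So (C.2) gives $\sum_j\mathsf E\Delta_j^4\le CL$.

**Diagonal terms.** Each $V_b$ is a function of $S_b$. Theorem 1 and (C.2) give $\operatorname{Var}(\sum_bV_b)\le CL$. Consequently $\|\sum_bV_b\|_2\le\Sigma+C\sqrt L$.

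**Cross terms.** For $b\ne c$, put $t_{bc}=\sum_i\pi_{ib}\pi_{ic}g_{ib}^2$. Then $\sum_{c\ne b}t_{bc}\le V_b$, and $h_{bc}^2\le t_{bc}t_{cb}$ by Cauchy–Schwarz. It follows that
$$\sum_{b<c}h_{bc}^2\le\frac12\sum_{b\ne c}t_{bc}^2\le\frac12\sum_bV_b^2.$$
A second use of Cauchy–Schwarz gives $h_{b\cdot}^2\le V_b\sum_{c\ne b}t_{cb}$. Therefore
$$\sum_bh_{b\cdot}^2\le\max_bV_b\sum_cV_c\le\Big(\sum_bV_b^2\Big)^{1/2}\sum_cV_c.$$
The right side has expectation at most $C\sqrt L(\Sigma+\sqrt L)$. Lemma 1 and (A.1) now yield
$$\sum_j\mathsf E\Delta_j^4+\operatorname{Var}V\le C(L+\Sigma\sqrt L).\tag{C.3}$$

If $\sqrt L\le\Sigma$, the theorem follows from (C.1). Otherwise $\Sigma\sqrt L/\sigma^4\ge1/4$, because $\sigma^2\le2\Sigma$, and the bound is trivial. ∎

## D Proof of Theorem 5

**Part 1.** Put $c_i=\hat\mu_i-\psi_2\in[-1,1]$ and $J=\sum_ic_iX_{ia}$. Then $n_a(\hat\psi_2-\psi_2)=\sum_bR_b+J$. The identification formula gives
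$$\mathsf EJ=\sum_i\pi_{ia}(\hat\mu_i-\tilde\mu_i),\qquad\mathsf E\sum_bR_b=\sum_i\hat\pi_i(\tilde\mu_i-\hat\mu_i).$$
These add to $B$. Define $\xi=\sum_bR_b+J-B$.

Since $|R_b|\le\sum_{i\in S_b}\hat\pi_i$, Theorem 1 gives $\operatorname{Var}(\sum_bR_b)\le2\nu_a^2H(\hat\pi)$. Finally,
$$\tau^2:=\operatorname{Var}J=\sum_iv_{ia}c_i^2\le\min(\nu_a,s^2).$$
The triangle inequality completes part 1.

**Part 2: the variance.** The fourth-moment condition gives $\max_b\operatorname{Var}R_b=o(s^2)$. Apply Theorem 1 with $R_a+J$ as the term of provider $a$. This gives
$$\operatorname{Var}\xi\le\kappa\Big\{\sum_b\operatorname{Var}R_b+\tau^2+2\tau\operatorname{sd}(R_a)\Big\}\le(\kappa+o(1))s^2.\tag{D.1}$$

**Part 2: the variance estimate.** By Theorem 1, $\operatorname{Var}(\sum_bR_b^2)\le2\sum_b\mathsf ER_b^4=o(s^4)$. Also $\operatorname{Var}(\sum_iX_{ia}c_i^2)\le s^2=o(s^4)$. Hence
$$s^{-2}\Big(\sum_bR_b^2+\sum_iX_{ia}c_i^2\Big)\to1$$
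in probability. By Minkowski's inequality, replacing $\psi_2$ with $\hat\psi_2$ changes the square root of the sum in parentheses by at most $\sqrt{n_a}\,|\hat\psi_2-\psi_2|$. By (D.1) and $B=o(s)$, this is $O_P(s/\sqrt{n_a})=o_P(s)$. Thus $\hat s/s\to1$.

**Part 2: normality.** Use the martingale of Section A with $F_b=R_b$. Here $\Sigma\le s^2$ and $L=o(s^4)$, so the right side of (C.3) is $o(s^4)$.

The martingale of $\xi$ adds $c_i(X_{ia}-\pi_{ia})$ to the $i$th increment. The fourth moments of these additions sum to at most $\tau^2=o(s^4)$. Its predictable quadratic variation is $V+2\sum_bC_b+\tau^2$, where
$$C_a=\sum_ic_iv_{ia}g_{ia},\qquad C_b=-\sum_ic_i\pi_{ia}\pi_{ib}g_{ib}\quad(b\ne a).$$
Each $C_b$ is a function of $S_b$. By Cauchy–Schwarz,
$$C_a^2\le V_a\tau^2,\qquad C_b^2\le V_b\sum_ic_i^2\pi_{ia}\pi_{ib}\quad(b\ne a).$$
The last sums add to $\tau^2$ over $b\ne a$. Theorem 1 therefore gives
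$$\operatorname{Var}\Big(\sum_bC_b\Big)\le4\tau^2\max_b\operatorname{Var}R_b=o(s^4).$$
Both terms in (C.1), applied to $\xi$, are thus $o(s^4)$. This proves asymptotic normality whenever $\operatorname{sd}(\xi)/s$ is bounded away from zero.

**Part 2: coverage.** Every subsequence has a further subsequence on which $\kappa$ and $\operatorname{sd}(\xi)/s$ converge. If the second limit is zero, Chebyshev's inequality shows that the coverage tends to one. Otherwise normality, (D.1), $B=o(s)$ and $\hat s/s\to1$ give limiting coverage of at least $1-\alpha$. ∎
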